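\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{{\mathbb H}^n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower bounds for generating convex functions on the hyperbolic space}
\author{Claude}
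\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a family of convex functions on a ball of the hyperbolic space $\Hn$, $n\ge 2$, must be in order to generate all the others. The members of the family, called atoms, may be combined by nonnegative sums, suprema and convex nondecreasing compositions, and every $1$-Lipschitz convex function has to be reproduced with uniform error $\eps$. In the Euclidean space $2n$ linear atoms suffice with $\eps=0$. We first prove that on the hyperbolic ball the least dimension of the linear span of the atoms has exact order $\eps^{-n}$, and that polynomials attain this order. Next, we prove that for small $\eps$ the least number of atoms lies between $\exp(c\eps^{-(n-1)/2})$ and $\exp(C\eps^{-n/2})$. The proof also shows that no family given by finitely many formulas in arithmetic operations, $\exp$ and $\log$, with finitely many real parameters, works for all $\eps>0$. All constants depend on $n$ and on the radius of the ball.
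\end{abstract}

\section{Introduction}

Convexity of a function is usually certified by writing it in terms of a few functions known to be convex, called atoms, by means of operations that preserve convexity. This is the principle of disciplined convex programming \cite{GBY}, which has been carried over to Hadamard manifolds in \cite{CDW}. In the Euclidean space nothing is lost in this way, because every finite convex function is a supremum of affine ones.

On the hyperbolic space, Ferreira, N\'emeth and Zhu \cite{FNZ1} described a finite-dimensional supply of atoms. They proved that a quadratic function $p^\top Ap$ is hyperbolically convex exactly when $A+\alpha{\rm J}$ is positive semidefinite for some real $\alpha$, where ${\rm J}={\rm diag}(1,\dots,1,-1)$. Non-homogeneous quadratic functions are treated in \cite{FNZ2}. By the first order characterization in \cite[Section 5.1]{FNZ1}, a differentiable convex function is still the supremum of its tangent functions $f(p)+\langle\grad f(p),\log_p(\cdot)\rangle$. These, however, are in general not convex; see \cite{KLLN}. Criscitiello and Boumal \cite{CB} discuss this difficulty in finding a class of base functions for geodesic convexity, together with the related interpolation problem. Taking Busemann functions as the base functions leads to the narrower notion of horospherical convexity \cite{CK}. These works concern particular families. We are not aware of an earlier lower bound that applies to all families of atoms.

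Our purpose is to determine what can be gained by enlarging the family of convex quadratic functions. Fix a closed ball in $\Hn$, $n\ge2$. For a family $\cA$ of convex functions on this ball, let $E(\cA)$ be the worst uniform error with which a $1$-Lipschitz convex function can be approximated by expressions built from $\cA$. The expressions may contain constants, nonnegative sums, suprema and convex nondecreasing compositions, and they may be of any size. In Theorem~\ref{th:lin} we prove that
\[
c\,k^{-1/n}\le \inf\{E(\cA):\ \dim{\rm span}\,\cA\le k\}\le C\,k^{-1/n}.
\]
The upper bound is achieved by approximating each function by a single convex polynomial. Hence polynomials are optimal in order among all linear spaces, and suprema do not improve the order. In Theorem~\ref{th:gen} we drop the linear structure and prove that, for small $\eps$,
\[
c\,\eps^{-(n-1)/2}\le \min\{\log|\cA|:\ E(\cA)<\eps\}\le C\,\eps^{-n/2}.
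\]
Here the upper bound is the cost of listing all $1$-Lipschitz convex functions up to error $\eps$ and additive constants. We do not close the gap between the two exponents. A version of the lower bound for infinite families shows that $E(\cA)>0$ for every family given by finitely many exp-log formulas with finitely many real parameters.

The second theorem rests on the following phenomenon. If the Hessian of a smooth convex function has a one-dimensional kernel on an open subset of $\R^n$, then the integral curves of the kernel are straight lines. In $\Hn$ the curvature forces these curves to bend wherever the gradient is not tangent to them. The second covariant derivative along the kernel then behaves like a heat operator, and for a suitable function it is hypoelliptic. A Harnack inequality then forces a convex minorant that is accurate at one point to be accurate in the mean on an open set.

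The paper is organized in the following way. Section~\ref{sec:not} lists the results that we quote. Section~\ref{sec:basic} contains elementary facts about hyperbolically convex functions and the definition of $E(\cA)$. Atoms in a finite-dimensional space are studied in Section~\ref{sec:lin}, and arbitrary families in Section~\ref{sec:gen}. Section~\ref{sec:fr} contains some final remarks.

\subsection{Notation and Basic Results}\label{sec:not}

The Euclidean inner product and norm are denoted by $z\cdot z'$ and $|z|$, and the Euclidean gradient and Hessian by $DF$ and $D^2F$. We write $s^+=\max\{s,0\}$, and $|Q|$ for the volume of a box or the cardinality of a finite set. Throughout, an integer $n\ge2$ and a radius $R>0$ are fixed. The letters $c$ and $C$, with or without numerical indices, denote positive constants depending only on $n$ and $R$. The same holds for the constants implied by $O(\cdot)$.

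The first lemma combines Kellogg's form of the Markov inequality \cite{Kellogg} with Chebyshev's growth estimate on lines through the origin.

\begin{lemma}\label{le:markov}
Let $P$ be a polynomial of degree at most $\nu$ on $\R^n$ with $|P(z)|\le1$ for $|z|\le\rho$. Then $|DP(z)|\le\nu^2/\rho$ for $|z|\le\rho$, and $|P(z)|\le(2|z|/\rho)^\nu$ for $|z|\ge\rho$.
\end{lemma}

The next two results are due to Bronshtein \cite{Bronshtein} and H\"ormander \cite{Hormander}, respectively.

\begin{lemma}\label{le:bron}
A uniformly bounded and uniformly Lipschitz family of convex functions on a Euclidean ball of $\R^n$ contains, for $0<\eps<1$, an $\eps$-net for the uniform norm with at most $\exp(M\eps^{-n/2})$ elements. Here $M$ does not depend on $\eps$.
\end{lemma}

\begin{lemma}\label{le:horm}
Let $X_0,X_1$ be smooth vector fields on an open subset of $\R^n$ which, together with their iterated Lie brackets, span $\R^n$ at every point. If $g$ is a smooth function, then every distribution $G$ with $(X_1^2+X_0+g)G=0$ is a smooth function.
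\end{lemma}

The \emph{pseudo-dimension} $\Pdim(\mathcal U)$ of a family $\mathcal U$ of real functions is the supremum of the integers $k$ with the following property: there are points $q_1,\dots,q_k$ and numbers $s_1,\dots,s_k$ such that every subset of $\{1,\dots,k\}$ equals $\{i: u(q_i)>s_i\}$ for some $u\in\mathcal U$. For its use in nonlinear approximation see \cite{MR}. Item (i) below is due to Haussler \cite{Haussler}. Item (ii) combines the theorems of Wilkie \cite{Wilkie} and Laskowski \cite{Laskowski}.

\begin{lemma}\label{le:pdim}
The following statements hold:
\begin{itemize}
\item[(i)] Let $\mathcal U$ be a family of measurable $[0,1]$-valued functions on a probability space, with $\Pdim(\mathcal U)\le k$. For $0<\delta<1$, it contains a $\delta$-net for the $L^1$ norm with at most $e(k+1)(2e/\delta)^k$ elements.
\item[(ii)] If a function $u(q,\theta)$ of finitely many real variables is definable in the structure $(\R,+,\cdot,<,\exp)$, then the family of the functions $u(\cdot,\theta)$ has finite pseudo-dimension.
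\end{itemize}
\end{lemma}

\section{Basic Results About Hyperbolically Convex Functions}\label{sec:basic}

In this section we fix the geometric notation, which follows \cite{FNZ1}, and prove some elementary estimates. Let $\langle p,q\rangle=p^\top{\rm J}q$ and
\[
\Hn=\{p=(\bar p,p_{n+1})\in\R^n\times\R:\ \langle p,p\rangle=-1,\ p_{n+1}>0\},\qquad \cosh d(p,q)=-\langle p,q\rangle .
\]
The closed ball of center $q$ and radius $\rho$ is $\hat B_\rho(q)$. We put
\[
o=(0,\dots,0,1)^\top,\qquad \hat B_\rho=\hat B_\rho(o),\qquad \cB=\hat B_R .
\]
A function on a geodesically convex subset of $\Hn$ is \emph{hyperbolically convex}, or simply \emph{convex}, if it is convex along every geodesic segment. The distance $d$ is convex on $\Hn\times\Hn$, and the distance from a closed convex set is convex; see \cite[Chapter II.2]{BH}. The midpoint of $p$ and $q$ is $(p+q)/(2\cosh(d(p,q)/2))$. Along a normalized geodesic, every linear function $\lambda$ of $\R^{n+1}$ satisfies $\lambda''=\lambda$.

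We regard the Hessian as the bilinear form $\Hess f(X,Y)=X(Yf)-(\nabla_XY)f$. A smooth function on an open convex set is convex if and only if this form is positive semidefinite. Since the curvature is $-1$,
\begin{equation}\label{eq:curv}
\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z=\langle X,Z\rangle Y-\langle Y,Z\rangle X .
\end{equation}
Applying this to $\grad f$, we obtain for $H=\Hess f$ the Ricci identity
\begin{equation}\label{eq:ricci}
(\nabla_XH)(Y,Z)-(\nabla_YH)(X,Z)=(Xf)\langle Y,Z\rangle-(Yf)\langle X,Z\rangle .
\end{equation}
We denote by $\cF$ the set of all $1$-Lipschitz convex functions on $\Hn$.

\begin{lemma}\label{le:std}
Let $w:\cB\to\R$ be convex.
\begin{itemize}
\item[(i)] If $w\le M$ on $\cB$ and $w(p)\ge-M$ for some $p\in\hat B_{R/2}$, then on $\hat B_{3R/4}$ the function $w$ is bounded by $CM$ in absolute value and is $CM$-Lipschitz.
\item[(ii)] On $\hat B_{3R/4}$ the function $w$ is a uniform limit of smooth convex functions. Every member of $\cF$ is a locally uniform limit of smooth members of $\cF$.
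\item[(iii)] If $w$ is $M$-Lipschitz on an open set that is relatively compact in a smooth chart, then $D^2w\succeq-C'M\,{\rm I}$ there in the sense of distributions. The constant $C'$ depends only on the chart and the set.
\end{itemize}
Moreover, every $1$-Lipschitz convex function on a compact convex set extends to a member of $\cF$.
\end{lemma}

\begin{proof}
Given $q\in\cB$, prolong the segment from $q$ to $p$ by the length $R/2$. Convexity on this segment gives $w(q)\ge-9M$. Prolonging a segment between two points of $\hat B_{3R/4}$ by $R/4$ then gives the Lipschitz bound in (i). The same argument shows that any convex function is continuous in the interior of its domain, because it is bounded above on a geodesic simplex by its largest value at a vertex.

For (ii), average the functions $q\mapsto w(Qq)$ against a smooth probability density on the isometry group which is supported near the identity. The averages are smooth and convex, they converge locally uniformly, and they inherit Lipschitz bounds on slightly smaller sets. In a chart, $D^2w$ and $\Hess w$ differ by terms that are linear in $Dw$. This proves (iii) for smooth $w$, and the general case follows by averaging.

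Finally, a $1$-Lipschitz convex function $f$ on a compact convex set $\cK$ is extended by $p\mapsto\min_{q\in\cK}(f(q)+d(p,q))$. The extension is convex by the joint convexity of $d$.
\end{proof}

In the next lemma the Lipschitz constant of a convex function is bounded by a \emph{linear} functional. For a continuous function $b$ on $\hat B_{R/2}$, define
\[
\ell(b)=\frac1{{\rm vol}(\hat B_{R/2})}\int_{\hat B_{R/2}}b\;d{\rm vol}\;-\;b(o).
\]

\begin{lemma}\label{le:ell}
If $b:\cB\to\R$ is convex, then $\ell(b)\ge0$ and $b$ is $C\ell(b)$-Lipschitz on $\hat B_{R/4}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:std}(ii) we may assume that $b$ is smooth on $\hat B_{3R/4}$ and that $b(o)=0$. Let $\xi=\grad b(o)$ and $\tau_\xi(q)=\langle\xi,\log_oq\rangle$. The function $\tau_\xi$ is odd under the reflection at $o$, and $b\ge\tau_\xi$. Hence $\ell(b)$ is the mean of the nonnegative function $b-\tau_\xi$ over $\hat B_{R/2}$. In particular, the mean of $|b|$ is at most $\ell(b)+R\|\xi\|$.

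For $q\in\hat B_{3R/8}$, convexity and the reflection at $q$ show that $b(q)$ is at most the mean of $b$ over $\hat B_{R/8}(q)$. Thus $|b|\le C(\ell(b)+\|\xi\|)$ on $\hat B_{3R/8}$, and therefore $b$ is $C(\ell(b)+\|\xi\|)$-Lipschitz on $\hat B_{R/4}$.

It remains to prove that $\|\xi\|\le C\ell(b)$. Otherwise there is a sequence of such functions with $\|\xi\|=1$ and $\ell(b)\to0$. A subsequence converges uniformly on $\hat B_{R/4}$ to some $\tau_\xi$ with $\|\xi\|=1$. This limit is convex and odd, so its Hessian vanishes. This contradicts \eqref{eq:ricci} at $o$ with $X=\xi$ and with $Y=Z$ a unit vector orthogonal to $\xi$.
\end{proof}

\subsection{Functions Generated by a Family of Atoms}

\begin{definition}
A \emph{family of atoms} is a set $\cA$ of convex functions $\cB\to\R$. Let $\cS(\cA)$ be the set of finite sums $s_0+\sum_is_ib_i$, with $s_0\in\R$ and with $s_i\ge0$, $b_i\in\cA$ for $i\ge1$. Let $\cG(\cA)$ be the set of finite-valued pointwise suprema of subsets of $\cS(\cA)$. The \emph{error} of $\cA$ is
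\[
E(\cA)=\sup_{f\in\cF}\ \inf_{g\in\cG(\cA)}\ \sup_{q\in\cB}|f(q)-g(q)| .
\]
\end{definition}

\begin{remark}
A convex function $\Phi:\R^k\to\R$ that is nondecreasing in each variable is a supremum of affine functions with nonnegative slopes. Hence $\Phi(g_1,\dots,g_k)\in\cG(\cA)$ whenever $g_1,\dots,g_k\in\cG(\cA)$. Thus $\cG(\cA)$ is closed under all the operations listed in the introduction. On a Euclidean ball, the $2n$ atoms $\pm z_1,\dots,\pm z_n$ have error zero.
\end{remark}

\begin{lemma}\label{le:supp}
If $E(\cA)<\eps$, $f\in\cF$ and $p\in\cB$, then there is $w\in\cS(\cA)$ such that
\begin{equation}\label{eq:supp}
w\le f\ \text{ on }\cB,\qquad w(p)\ge f(p)-2\eps .
\end{equation}
\end{lemma}

\begin{proof}
Take $g\in\cG(\cA)$ with $|f-g|\le\eps'<\eps$. There is $w'\in\cS(\cA)$ with $w'\le g$ and $w'(p)\ge g(p)-2(\eps-\eps')$. Put $w=w'-\eps'$.
\end{proof}

\section{Atoms in a Finite-Dimensional Space}\label{sec:lin}

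In this section we find the order of the least error of a family whose span has a given dimension.

\subsection{Convex Minorants of the Distance from a Half-Space}

In the Euclidean space, the function $z_1^+$ coincides with its affine minorant $z_1$ wherever it is positive. The next lemma shows that in $\Hn$ an accurate convex minorant must reproduce the corner. Related qualitative restrictions appear in \cite[Key Lemma 2.1]{LP} and \cite[Proposition 3.2]{CNW}.

Let $q\in\hat B_{R/8}$ and let $\gamma$ be a normalized geodesic with $\gamma(0)=q$. Put
\begin{equation}\label{eq:half}
\lambda=\langle\gamma'(0),\cdot\rangle,\qquad \cH=\{\lambda\le0\}\cap\Hn,\qquad f={\rm arsinh}(\lambda^+),\qquad p=\gamma(R/4).
\end{equation}
Then $f$ is the distance from the half-space $\cH$, so $f\in\cF$.

\begin{lemma}\label{le:corner}
For every $\alpha>0$ there are $\varrho\in(0,R/8]$ and $C_\alpha>0$, depending only on $n$, $R$ and $\alpha$, with the following property. If $0<\eps\le1$ and a convex function $w:\cB\to\R$ satisfies \eqref{eq:supp} for the data \eqref{eq:half}, then
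\[
0\le f-w\le\alpha|\lambda|+C_\alpha\eps\qquad\text{on }\hat B_\varrho(q).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:std}(i), $w$ is $C$-Lipschitz on $\hat B_{R/2}(q)$. A nonnegative concave function on a segment is at most twice its value at the midpoint. Hence $f-w\le4\eps$ on $\gamma([0,R/2])$. Applying the same fact to $-w$ on the diameters of the disc $\mathcal D=\partial\cH\cap\hat B_{R/2}(q)$, we obtain $0\le-w\le8\eps$ on $\mathcal D$.

First we consider the half-ball $\mathcal C=\cH\cap\hat B_{R/2}(q)$. Each of its points is within distance $|\lambda|$ of $\mathcal D$, so $0\le-w\le C|\lambda|+8\eps$ on $\mathcal C$. Therefore the nonincreasing function
\[
M(s)=\max_{\mathcal C}\frac{-w}{|\lambda|+s},\qquad s>0,
\]
satisfies $M(\eps)\le C$. Let $z$ be a maximizer for $M(s)$. Since $\mathcal D$ has diameter $R$, there is $z'\in\mathcal D$ with $R/2\le d(z,z')\le R$. Put $\mu=\cosh(d(z,z')/2)$. At the midpoint of $z$ and $z'$ we have $-w\ge-w(z)/2$ and $|\lambda|=|\lambda(z)|/(2\mu)$. Thus $M(s/(2\mu))\ge\mu M(s)$. With $\mu_0=\cosh(R/4)>1$ and $\mu_1=2\cosh(R/2)$, it follows that $M(s/\mu_1)\ge\mu_0M(s)$. Consequently $M(\mu_1^i\eps)\le C\mu_0^{-i}$ for all integers $i\ge0$. Choosing $i$ with $C\mu_0^{-i}\le\alpha$, we obtain the assertion on $\mathcal C$.

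Now let $z\in\hat B_\varrho(q)\setminus\cH$ and $z_0=\gamma(f(z))$. Then
\[
\lambda(z_0)=\lambda(z),\qquad d(z,z_0)\le2\varrho,\qquad w(z_0)\ge f(z)-4\eps .
\]
We may assume that $z\ne z_0$. Prolong the segment from $z$ to $z_0$ by $R/4$ to a point $z_1\in\cB$. On this geodesic $\lambda=A\cosh s$, where $s$ is the arc length from the midpoint of $z$ and $z_0$, and $0<A\le\lambda(z)$. Hence $w(z_1)\le f(z_1)\le\lambda(z)\cosh R$. Convexity gives
\[
w(z)\ge w(z_0)-\frac{d(z,z_0)}{R/4}\big(w(z_1)-w(z_0)\big)\ge f(z)-4\eps-\frac{8\varrho}R\big(\lambda(z)\cosh R+4\eps\big).
\]
It suffices to choose $\varrho$ with $8\varrho\cosh R\le\alpha R$.
\end{proof}

Next we count how many corners a linear space can reproduce. The test functionals are localized ridgelet coefficients \cite{Candes}. The final step is a trace argument of the kind used for Kolmogorov widths; see \cite{SX} for the widths of ridge functions.

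\begin{proposition}\label{pr:low}
There is $\eps_0>0$ such that $E(\cA)<\eps\le\eps_0$ implies $\dim{\rm span}(\cA\cup\{1\})\ge c\eps^{-n}$.
\end{proposition}

\begin{proof}
Take an even real Schwartz function $\psi_0$ on $\R$, with $\psi_0(0)=1$, whose Fourier transform is supported in $1\le|\xi|\le2$. Put $\psi=\psi_0''$, so that $\int_0^\infty s\psi(s)\,ds=1$. Fix $\alpha>0$ with $2\alpha\int|s\psi(s)|\,ds\le1/4$, and let $\varrho$ be given by Lemma~\ref{le:corner}.

We use the Klein coordinates $z=\bar p/p_{n+1}$. Choose $\rho_0\in(0,1/2]$ such that the ball $|z|\le\rho_0$ lies in $\hat B_{\varrho/2}$. Let $\chi\ge0$ be a smooth radial function which is positive exactly for $|z|<\rho_0$. The integral $I(t)$ of $\chi$ over the hyperplane $\theta\cdot z=t$ does not depend on the unit vector $\theta$. It is Lipschitz in $t$, and $I(t)\ge c$ for $|t|\le\rho_0/2$. For $(\theta,t)\in\Sigma={\mathbb S}^{n-1}\times[-\rho_0/2,\rho_0/2]$ and $0<\delta\le1$, define
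\[
Tw(\theta,t)=\delta^{-2}\int w(z)\chi(z)\,\psi\Big(\frac{\theta\cdot z-t}\delta\Big)\,dz .
\]

Fix $(\theta,t)\in\Sigma$. Use the data \eqref{eq:half} in which $q$ has coordinates $t\theta$ and $\cH=\{\theta\cdot z\le t\}$. Let $w\in\cS(\cA)$ be given by Lemma~\ref{le:supp}. The support of $\chi$ lies in $\hat B_\varrho(q)$, and on it
\[
\lambda=\omega(z)(\theta\cdot z-t),\qquad \omega(z)=\big((1-t^2)(1-|z|^2)\big)^{-1/2}\in[1,2].
\]
Since $f=\lambda^++O(\lambda^2)$, the substitution $\theta\cdot z=t+\delta s$ gives
\[
Tf(\theta,t)=\int_{\theta\cdot z=t}\omega\chi+O(\delta)\ge I(t)-C\delta .
\]
By Lemma~\ref{le:corner},
\[
|T(f-w)(\theta,t)|\le\int\Big(2\alpha|s|+\frac{C\eps}\delta\Big)I(t+\delta s)|\psi(s)|\,ds\le\frac{I(t)}4+C\delta+\frac{C\eps}\delta .
\]
Take $\delta=C_0\eps$ with $C_0$ large, and then take $\eps_0$ small. We conclude that
\begin{equation}\label{eq:diag}
Tw(\theta,t)\ge c .
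\end{equation}

We now estimate the norm of $Tw$ in $L^2(\Sigma)$, for the same $w$. By Lemma~\ref{le:std}, the function $F=\chi w$ is $C$-Lipschitz and its Euclidean Laplacian satisfies $\Delta F\ge-C$. Since $\Delta F$ is supported in $|z|\le\rho_0$ and has total mass zero, it is a measure of total variation at most $C$. Let $\Pi$ be the Schwartz function on $\R^n$ with $\widehat\Pi(\xi)=\widehat\psi(|\xi|)$, and let $\Pi_\delta=\delta^{-n}\Pi(\cdot/\delta)$. The function $\Pi$ is the Laplacian of a Schwartz function, and in particular it has integral zero. Hence
\[
\|F*\Pi_\delta\|_\infty\le C\delta,\qquad \|F*\Pi_\delta\|_1\le C\delta^2,\qquad \|F*\Pi_\delta\|_2^2\le C\delta^3 .
\]
For each unit vector $\theta'$, the Fourier transform of $\R\ni t'\mapsto Tw(\theta',t')$ is $s\mapsto\delta^{-1}\widehat\psi(\delta s)\widehat F(s\theta')$. Plancherel's theorem and polar coordinates yield
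\begin{equation}\label{eq:hs}
\|Tw\|_{L^2(\Sigma)}^2\le C\delta^{-2}\,\delta^{n-1}\,\|F*\Pi_\delta\|_2^2\le C\delta^n .
\end{equation}

We may assume that ${\rm span}(\cA\cup\{1\})$ has finite dimension. Its image under $T$ consists of continuous functions on $\Sigma$. Let $e_1,\dots,e_k$ be an orthonormal basis of this image in $L^2(\Sigma)$. By Cauchy's inequality, \eqref{eq:diag} and \eqref{eq:hs},
\[
\sum_{i=1}^ke_i(\theta,t)^2\ge\frac{Tw(\theta,t)^2}{\|Tw\|^2_{L^2(\Sigma)}}\ge c\delta^{-n}.
\]
The point $(\theta,t)\in\Sigma$ was arbitrary. Integrating over $\Sigma$, we obtain $k\ge c\delta^{-n}$.
\end{proof}

\subsection{Hyperbolically Convex Polynomials}

The matching upper bound is a hyperbolic counterpart of the convexity preserving Jackson theorem of Shvedov \cite{Shvedov}.

\begin{proposition}\label{pr:jack}
For every $f\in\cF$ and every integer $\nu\ge1$ there is a polynomial in $p_1,\dots,p_n$, of degree at most $\nu$, which is hyperbolically convex on all of $\Hn$ and differs from $f$ by at most $C/\nu$ on $\cB$.
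\end{proposition}

\begin{proof}
A constant will do for bounded $\nu$, so let $\nu$ be large. We may assume that $f$ is smooth and $f(o)=0$. In this proof we use the coordinates $z=\bar p\in\R^n$, in which $\cB$ is the ball $|z|\le\rho=\sinh R$. By \cite[Section 2]{FNZ1}, the hyperbolic Hessian of a function $F(z)$ has the matrix
\begin{equation}\label{eq:gans}
D^2F(z)+(z\cdot DF(z))\,g_z,\qquad g_z={\rm I}-\frac{zz^\top}{1+|z|^2}.
\end{equation}
Let $\rho_1=8\rho$ and $F=\chi f$, where $\chi\ge0$ is smooth, equals $1$ for $|z|\le2\rho_1$ and vanishes for $|z|\ge3\rho_1$. Then $|F|+|DF|\le C$ and $D^2F\succeq-C\,{\rm I}$. We claim that
\begin{equation}\label{eq:comm}
D^2F(z')+(z\cdot DF(z'))\,g_z\succeq-C|z-z'|\,{\rm I},\qquad |z|\le\rho_1,\quad z'\in\R^n .
\end{equation}
Indeed, for $|z'|<2\rho_1$ the left side differs by $O(|z-z'|)$ from the hyperbolic Hessian of $f$ at $z'$. For the other $z'$ we have $|z-z'|\ge\rho_1$.

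Let $j$ be the largest integer with $8nj+2\le\nu$. On $[-1,1]$, the function
\[
K_0(s)=\big(s^{-1}\sin((2j+1)\arcsin s)\big)^4
\]
is a polynomial of degree $8j$. It satisfies $\int_{-1}^1K_0\ge cj^3$ and $\int_{-1}^1|s|K_0\le Cj^2$. Let $K(z)$ be the multiple of $\prod_iK_0(z_i/(4\rho_1))$ that is a probability density on the cube $[-4\rho_1,4\rho_1]^n$. The mean of $|z|$ under this density is at most $C/j$.

The convolution $P=F*K$ is a polynomial of degree at most $\nu'=8nj$. For $|z|\le\rho_1$, only the values of $K$ on the cube contribute to $P(z)$ and to its derivatives. Hence $|P-f|\le C/j$ there, and by \eqref{eq:comm} the matrix \eqref{eq:gans} of $P$ is at least $-(C_1/j)\,{\rm I}$ there. For $|z|\ge\rho_1$, Lemma~\ref{le:markov} bounds the norm of this matrix by
\[
C\nu'^4\big(2|z|/\rho_1\big)^{\nu'}=C\nu'^4\,2^{-\nu'}\big(|z|/(2\rho)\big)^{\nu'} .
\]
On the other hand, the matrices \eqref{eq:gans} of $|z|^2$ and of $(|z|/(2\rho))^{\nu'+2}$ are everywhere at least $2\,{\rm I}$ and $(2\rho)^{-2}(|z|/(2\rho))^{\nu'}{\rm I}$, respectively. Therefore, for large $\nu$, the polynomial
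\[
P(z)+\frac{C_1}j|z|^2+\Big(\frac{|z|}{2\rho}\Big)^{\nu'+2}
\]
is hyperbolically convex on $\Hn$. It differs from $f$ by at most $C/j$ for $|z|\le\rho$.
\end{proof}

\begin{theorem}\label{th:lin}
Let $n\ge2$ and $R>0$. For all integers $k,\nu\ge1$ the following statements hold:
\begin{itemize}
\item[(i)] Every family of atoms with $\dim{\rm span}\,\cA\le k$ satisfies $E(\cA)\ge ck^{-1/n}$.
\item[(ii)] Some family of atoms with $\dim{\rm span}\,\cA\le k$ satisfies $E(\cA)\le Ck^{-1/n}$.
\item[(iii)] The family $\cA_\nu$ of all polynomials in $p_1,\dots,p_{n+1}$ of degree at most $\nu$ that are hyperbolically convex on $\cB$ satisfies $c/\nu\le E(\cA_\nu)\le C/\nu$. The same holds if convexity on $\Hn$ is required.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:low}, $E(\cA)\ge\min\{\eps_0,c(k+1)^{-1/n}\}$, which gives (i). Since $p_{n+1}^2=1+|\bar p|^2$ on $\Hn$, the polynomials of degree at most $\nu$ span a space of functions of dimension at most $C\nu^n$. Hence (ii) and (iii) follow from (i) and Proposition~\ref{pr:jack}; for bounded $k$ in (ii), use the constant functions.
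\end{proof}

\section{Arbitrary Families of Atoms}\label{sec:gen}

The distances from half-spaces depend on only $n$ parameters, and they could simply be added to the atoms. In this section we show that no repair of this kind succeeds. For that we need a much larger set of test functions.

\subsection{A Convex Function with Degenerate Hessian}

\begin{lemma}\label{le:h}
Near $o$ there are smooth coordinates $(x,y)\in\R\times\R^{n-1}$, vanishing at $o$, such that the function $h=x$ and the vector fields $V=\partial_x$ and $W=-\nabla_VV$ have the following properties:
\begin{itemize}
\item[(i)] $\Hess h$ is positive semidefinite, its kernel is spanned by $V$, and $\|\grad h\|\le1/2$;
\item[(ii)] $Wx=0$, and $W=\partial_{y_1}$ on $\{x=0\}$;
\item[(iii)] $V$, $W$ and their iterated Lie brackets span every tangent space.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be a totally geodesic hyperplane through $o$. For a function $\varphi$ on $\mathcal P$ whose Hessian operator $A$ is positive definite, put
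\[
Y_1=A^{-1}\grad\varphi,\qquad Y_2=A^{-2}\grad\varphi .
\]
We first find an analytic $\varphi$ near $o$, with $\varphi(o)=0$ and $Y_1(o)\ne0$, such that the Lie algebra generated by $Y_1$ and $Y_2$ spans $T_o\mathcal P$. For the Euclidean metric of $\R^{n-1}$ and $\varphi_0(z)=\sum_{i=1}^{n-1}((1+z_i)^{i+1}-1)$, direct calculation gives
\[
Y_1=\sum_i\frac{1+z_i}i\,\partial_i,\qquad ({\rm ad}\,Y_1)^kY_2=\sum_i\Big(\frac{1-i}i\Big)^k\frac{(1+z_i)^{2-i}}{i^2(i+1)}\,\partial_i,\qquad k\ge0 .
\]
The numbers $(1-i)/i$ are distinct. By the Vandermonde determinant, the fields with $0\le k\le n-2$ form a basis at $z=0$. Now use on $\mathcal P$ the coordinates $z=\tau^{-1}\log_o(\cdot)$, and put $\varphi=\varphi_0(z)$. As $\tau\to0$, the metric of $\mathcal P$ divided by $\tau^2$ converges smoothly, in these coordinates, to the Euclidean one. Multiplying the metric by a constant changes $Y_1$ and $Y_2$ only by constant factors. Hence $\varphi$ has the required properties for small $\tau$.

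Let $(t,z)$ be Fermi coordinates, where $t$ is the signed distance from $\mathcal P$. Write $H=\Hess h$, and let $(H^{ij})$ be the inverse of its $z$-block. By the Cauchy--Kovalevskaya theorem, the problem
\[
h_{tt}=\sum_{i,j}H_{ti}H^{ij}H_{tj},\qquad h(0,z)=\varphi(z),\qquad h_t(0,z)=1
\]
has an analytic solution near $o$. Since $H_{tt}=h_{tt}$, the equation says that the Schur complement of the positive definite $z$-block vanishes. Thus $H$ is positive semidefinite of rank $n-1$. On $\mathcal P$ the $z$-block is the Hessian of $\varphi$, and $H_{ti}=0$. So the kernel of $H$ is spanned by a smooth unit field $v$ which equals $\partial_t$ on $\mathcal P$.

Put $\xi=\grad h$ and $N=\nabla_vv$. Differentiating $H(v,\cdot)=0$, we obtain $(\nabla_YH)(v,v)=0$ and $(\nabla_vH)(Y,v)=-H(Y,N)$ for all $Y$. Hence, by \eqref{eq:ricci},
\[
\nabla_v\xi=0,\qquad \nabla_N\xi=\xi-\langle\xi,v\rangle v .
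\]
These equalities and \eqref{eq:curv} give
\[
\nabla_{[v,N]}\xi=\nabla_v\big(\xi-\langle\xi,v\rangle v\big)-\langle v,\xi\rangle N+\langle N,\xi\rangle v=-2\langle\xi,v\rangle N .
\]
On $\mathcal P$ we have $\langle\xi,v\rangle=1$ and $\xi-v=\grad\varphi$. Consequently, the fields $N$ and $[v,N]-\langle[v,N],v\rangle v$ are tangent to $\mathcal P$ along $\mathcal P$, and they restrict to $Y_1$ and $-2Y_2$. Let $\mathfrak g$ be the module over the smooth functions spanned by $v$, $N$ and their iterated brackets. It is closed under brackets and contains the two fields just considered, whose brackets restrict to the brackets on $\mathcal P$. Therefore $\mathfrak g$ spans the tangent space at $o$, and hence at nearby points.

Multiply $h$ by a positive constant so that $\|\grad h\|\le1/2$ near $o$. Since $vh\ne0$, we can take as coordinates $x=h$ and $n-1$ independent first integrals $y_i$ of $v$. Then $V=v/(vh)$, which proves (i). The field $W+(vh)^{-2}N$ is a multiple of $v$. Hence $V$ and $W$ generate the same module $\mathfrak g$, which proves (iii). It also follows that $W(o)\ne0$, because $N(o)$ is nonzero and orthogonal to $v$. Finally, $0=\Hess h(V,V)=Wx$. So $W$ is tangent to $\{x=0\}$, and a change of the coordinates $y$ alone straightens it there.
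\end{proof}

We fix these coordinates. All integrals below are taken with respect to $dx\,dy$ or $dy$. Define
\[
Lu=\Hess u(V,V)=u_{xx}+Wu,\qquad L^*u=u_{xx}-Wu-(\dv W)u,
\]
where $\dv$ is the coordinate divergence, so that $L^*$ is the formal adjoint of $L$. Then $Lh=0$, and $Lb\ge0$ for every smooth convex $b$.

Fix a closed ball about $o$ that is contained in the chart and in $\hat B_{R/4}$. Let $\cK$ be its intersection with $\{h\le0\}$, which is a compact convex set. Fix a box $\Omega=(-x_0,0)\times(-x_0,x_0)^{n-1}$ with $\overline\Omega\subset\cK$, and let $p_0$ be its center. The next lemma is a weak Harnack inequality, in the spirit of Bony \cite{Bony}, which holds up to the face $x=0$.

\begin{lemma}\label{le:harn}
There are $x_1\in(0,x_0)$ and a closed cube $Y\subset(-x_0,x_0)^{n-1}$ such that every $u\in C^2(\overline\Omega)$ with $u\ge0$ and $Lu\le0$ satisfies
\[
\int_Yu(t,y)\,dy\le Cu(p_0),\qquad -x_1\le t\le0 .
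\]
\end{lemma}

\begin{proof}
Extend the coefficients of $W$ from $\overline\Omega$ to smooth functions on $\R^n$ with compact support. Let $Z_s$ be the diffusion with generator $L$ started at $p_0$. Its first coordinate is a Brownian motion, and the others solve an ordinary differential equation driven by it. Let $\tau$ be the exit time from $\Omega$, and define a measure on $\Omega$ by
\[
G(U)=\int_0^\infty e^{-s}\,{\mathbb P}(Z_s\in U,\ s<\tau)\,ds .
\]
By It\^o's formula, $G-L^*G$ is the Dirac mass at $p_0$. By Lemmas~\ref{le:horm} and~\ref{le:h}(iii), $G$ has a smooth density on $\Omega\setminus\{p_0\}$. Moreover $G\ne0$ and $G(\{p_0\})=0$. So the density is bounded below by a positive constant on some box $[s_1,s_2]\times Y'\subset\Omega$, where $Y'$ is a closed cube. Since $u(Z_{\min\{s,\tau\}})$ is a nonnegative supermartingale, $\int u\,dG\le u(p_0)$. Hence
\begin{equation}\label{eq:base}
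\int_{[s_1,s_2]\times Y'}u\le Cu(p_0).
\end{equation}

Let $x_1=-s_2$, and let $Y$ be a smaller cube concentric with $Y'$. Take a smooth $\psi(y)\ge0$ that vanishes on $Y$ and exceeds $x_0$ near $\partial Y'$. Take also a smooth $\chi(x)\ge0$ that vanishes near $s_1$ and equals $1$ for $x\ge s_2$. For $t\in[s_2,0]$ put
\[
U=\{(x,y):\ y\in Y',\ s_1\le x\le t-\psi(y)\},\qquad \Theta=\chi(x)\big(e^{\mu(t-x-\psi(y))}-1\big).
\]
Fix $\mu$ so large that $\mu^2\ge\mu|W\psi|+|\dv W|$ on $[s_1,0]\times Y'$. Then on $U$ we have $\Theta\ge0$ and $|L^*\Theta|\le C$, and $L^*\Theta\ge0$ where $x\ge s_2$. On the graph $x=t-\psi(y)$ we have $\Theta=0$ and $\Theta_x=-\mu\chi$. This graph contains $\{t\}\times Y$. Integration by parts therefore gives
\[
0\ge\int_U\Theta\,Lu\ge\int_Uu\,L^*\Theta+\mu\int_Yu(t,y)\,dy\ge-C\int_{[s_1,s_2]\times Y'}u+\mu\int_Yu(t,y)\,dy .
\]
The result follows from \eqref{eq:base}.
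\end{proof}

\subsection{Oscillating Perturbations}

In this subsection $a$ and $r$ are parameters with $0<r\le a\le a_0$, where $a_0\le x_1/3$ is a small constant. The constants $c$ and $C$ do not depend on $a$, on $r$, or on the signs $\sigma$ introduced below.

Inside the cube concentric with $Y$ and of half its side, choose cubes $Y^1,\dots,Y^m$ of side $r^2/a$, with disjoint interiors and total volume at least $c$. Put $Q_j=[-2r,-r]\times Y^j$. Then
\begin{equation}\label{eq:m}
m\ge c\,(a/r^2)^{n-1},\qquad m|Q_j|\ge cr .
\end{equation}
Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. Let $\zeta_j(y)$ be its copy rescaled to $Y^j$. For $\sigma\in\{-1,1\}^m$ define
\[
\vartheta=\frac xr-\frac{2y_1}{r^2},\qquad \phi_\sigma=ar^4e^{x/r}\cos\vartheta\,\sum_{j=1}^m\sigma_j\zeta_j(y).
\]
The function $e^{x/r}\cos\vartheta$ is annihilated by $\partial_x^2+\partial_{y_1}$. For this reason, the perturbation $\phi_\sigma$ of size $ar^4$ needs a correction of size only $a^2r^4$ in order to preserve convexity.

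\begin{lemma}\label{le:test}
There is a constant $\Lambda$ such that, if $a_0$ is small enough, the function $\beta=\Lambda a^2r^4e^{x/(2r)}$ has the following properties:
\begin{itemize}
\item[(i)] $|L\phi_\sigma|\le L\beta\le Ca^2r^2$ on $\cK$;
\item[(ii)] $h+\phi_\sigma+\beta$ is the restriction to $\cK$ of a function $f_\sigma\in\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega=e^{x/(2r)}$. On $\cK$ we have $\omega\le1$ and $|x|\omega\le2r$. Each derivative of $\zeta_j$ costs a factor $Ca/r^2$. Hence
\begin{equation}\label{eq:der}
|D\phi_\sigma|\le Car^2\omega^2,\qquad |\partial_xD_y\phi_\sigma|\le Car\omega^2,\qquad |D_y^2\phi_\sigma|\le Ca\omega^2 .
\end{equation}
By Lemma~\ref{le:h}(ii), the field $W-\partial_{y_1}$ has coefficients $O(|x|)$. Therefore
\[
|L\phi_\sigma|\le|(\partial_x^2+\partial_{y_1})\phi_\sigma|+C|x||D\phi_\sigma|\le Ca^2r^2\omega^2+Car^3\omega\le Ca^2r^2\omega .
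\]
Let $X$ be a vector with coordinates $(s,\eta)\in\R\times\R^{n-1}$. By Lemma~\ref{le:h}(i), $\Hess h(X,X)\ge c|\eta|^2$ on $\cK$. The $xx$-entry of $\Hess\phi_\sigma$ is $L\phi_\sigma$, and the other entries are controlled by \eqref{eq:der}. So, for small $a_0$,
\[
\Hess(h+\phi_\sigma)(X,X)\ge-Ca^2r^2\omega s^2-Car\omega|s||\eta|+(c-Ca)|\eta|^2\ge-C_1a^2r^2\omega s^2 .
\]
Since $\beta$ is an increasing function of the convex function $h$, we have
\[
\Hess\beta(X,X)\ge\tfrac14\Lambda a^2r^2\omega s^2,\qquad L\beta=\tfrac14\Lambda a^2r^2\omega .
\]
A large $\Lambda$ gives (i) and the convexity of $h+\phi_\sigma+\beta$ on $\cK$. After decreasing $a_0$, this function is $1$-Lipschitz on $\cK$, and Lemma~\ref{le:std} extends it to $\Hn$.
\end{proof}

We now introduce linear functionals that read off the signs $\sigma_j$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(-2,-1)$, and put $\chi_j=\chi(x/r)\zeta_j(y)$. Let $S=[-3r,0]\times Y$. Let $\chi_0\ge0$ be a product of fixed smooth functions of $x/r$ and of $y$, which equals $1$ on every $Q_j$ and is supported in the interior of $S$. For smooth $b$ define
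\[
T_j(b)=-\frac1{|Q_j|}\int\Hess b(W,W)\,\chi_j^2\cos\vartheta,\qquad \Gamma(b)=r^{-3}\int\chi_0\,Lb .
\]
These functionals vanish on constants. Integration by parts gives
\begin{equation}\label{eq:cont}
|T_j(b)|\le\frac{Cr^{-4}}{|Q_j|}\int_{Q_j}|b|,\qquad |\Gamma(b)|\le Cr^{-5}\int_S|b| ,
\end{equation}
so they extend to all continuous $b$. The next lemma, an inequality of Caccioppoli type, is what allows us to handle sums of atoms. It shows that a convex function with small $\Gamma$ cannot concentrate its contribution on a few of the boxes $Q_j$.

\begin{lemma}\label{le:cacc}
There is a constant $C_2$ such that every convex $b:\cB\to\R$ satisfies
\[
\frac1m\sum_{j=1}^m\big(|T_j(b)|-C_2\ell(b)\big)^+\le C_2\Gamma(b).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:std}(ii) and \eqref{eq:cont}, we may assume that $b$ is smooth on $\hat B_{3R/4}$. Put $H=\Hess b$, and recall that $H(V,V)=Lb\ge0$. By Lemma~\ref{le:ell}, whose proof uses $b$ only on $\hat B_{3R/4}$, we have $|Db|\le C\ell(b)$ on $\cK$. Since $\nabla_VV=-W$,
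\begin{align*}
V\big(H(W,V)\big)&=(\nabla_VH)(W,V)+H(\nabla_VW,V)-H(W,W),\\
W\big(H(V,V)\big)&=(\nabla_WH)(V,V)+2H(\nabla_WV,V).
\end{align*}
Subtract these equalities and use \eqref{eq:ricci}. With $Z=\nabla_VW-2\nabla_WV$, we obtain
\[
H(W,W)=W(Lb)-\partial_x\big(H(W,V)\big)+H(Z,V)+O(\ell(b)).
\]
We multiply by $\chi_j^2$ and integrate. Note that $|\partial_x\chi_j|\le Cr^{-1}$ and $|D\chi_j|\le Cr^{-2}$. After an integration by parts, the first term on the right contributes at most $Cr^{-2}\int_{Q_j}Lb$. By Cauchy's inequality for the positive semidefinite form $H$, the second contributes
\[
2\int\chi_j(\partial_x\chi_j)H(W,V)\le\frac12\int\chi_j^2H(W,W)+Cr^{-2}\int_{Q_j}Lb .
\]
For the third we use $H(Z,V)\le r^{-2}Lb+r^2H(Z,Z)$. Since $H(Z,Z)=Z(Zb)-(\nabla_ZZ)b$, one integration by parts gives $r^2\int\chi_j^2H(Z,Z)\le C\ell(b)|Q_j|$. Collecting these estimates, we conclude that
\[
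|T_j(b)|\le\frac1{|Q_j|}\int\chi_j^2H(W,W)\le C\ell(b)+\frac{Cr^{-2}}{|Q_j|}\int_{Q_j}Lb .
\]
The result follows by averaging over $j$ and using \eqref{eq:m}.
\end{proof}

For a convex $b$ with $\ell(b)>0$, let ${\bf t}(b)\in[-1,1]^m$ be the vector whose $j$-th entry is the point of $[-1,1]$ nearest to $T_j(b)/(C_2\ell(b))$. If $\ell(b)=0$, put ${\bf t}(b)=0$.

\begin{proposition}\label{pr:key}
There are constants $a\in(0,a_0]$ and $\kappa>0$ with the following property. If $0<r\le a$ and $E(\cA)<a^2r^4$, then for every $\sigma\in\{-1,1\}^m$ there is an atom $b\in\cA$ such that $\sigma\cdot{\bf t}(b)\ge\kappa m$.
\end{proposition}

\begin{proof}
Put $\eps=a^2r^4$. Let $w=s_0+\sum_is_ib_i$ be given by Lemma~\ref{le:supp} for the function $f_\sigma$ and the point $p_0$. On $\cK$ we have $0<\beta\le\Lambda\eps$, so the function
\[
u=h+\phi_\sigma-\beta+2\Lambda\eps-w
\]
satisfies $u\ge f_\sigma-w\ge0$ on $\cK$ and $u(p_0)\le C\eps$. If $w$ is smooth, then $Lu\le0$ by Lemma~\ref{le:test}(i), and Lemma~\ref{le:harn} gives $\int_Su\le Cr\eps$. In general, the same bound follows by approximating $w$ uniformly from below on $\cK$ by smooth convex functions. Hence
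\begin{equation}\label{eq:close}
\int_S|w-h-\phi_\sigma|\le Cr\eps=Ca^2r^5 .
\end{equation}
Combining \eqref{eq:cont} and \eqref{eq:close} with $Lh=0$ and Lemma~\ref{le:test}(i), we obtain
\begin{equation}\label{eq:gam}
\Gamma(w)\le Ca^2 .
\end{equation}

Next we evaluate $T_j$. Since $\cos\vartheta=-\frac14r^4\partial_{y_1}^2\cos\vartheta$, two integrations by parts give $T_j(h)=O(a^2)$. On $Q_j$ the field $W-\partial_{y_1}$ has only $y$-components, and they are $O(r)$. Thus, by \eqref{eq:der} and $r\le a$,
\[
\Hess\phi_\sigma(W,W)=\partial_{y_1}^2\phi_\sigma+O(ar)=-4a\sigma_j\zeta_je^{x/r}\cos\vartheta+O(a^2)\qquad\text{on }Q_j .
\]
Writing $2\cos^2\vartheta=1+\cos2\vartheta$ and integrating the oscillating term by parts in $y_1$, we find
\[
\sigma_jT_j(\phi_\sigma)=\frac{2a}{|Q_j|}\int e^{x/r}\zeta_j\chi_j^2+O(a^2)\ge c_1a-Ca^2 .
\]
By \eqref{eq:m}, \eqref{eq:cont} and \eqref{eq:close}, the average of $|T_j(w-h-\phi_\sigma)|$ over $j$ is at most $Ca^2$. Therefore
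\begin{equation}\label{eq:sig}
\frac1m\sum_{j=1}^m\sigma_jT_j(w)\ge c_1a-Ca^2 .
\end{equation}

On the other hand, Lemma~\ref{le:cacc} applied to each $b_i$, together with the linearity of $T_j$ and $\Gamma$, gives
\[
\frac1m\sum_{j=1}^m\sigma_jT_j(w)\le C_2\sum_is_i\ell(b_i)\,\frac{\sigma\cdot{\bf t}(b_i)}m+C_2\Gamma(w).
\]
In view of \eqref{eq:gam} and \eqref{eq:sig}, we can fix $a$ so small that the first term on the right is at least $c_1a/2$. The weights $s_i\ell(b_i)$ are nonnegative. Their sum is $\ell(w)$, which is at most a constant $C_3$ by Lemma~\ref{le:std}(i). Hence some $b_i$ satisfies the assertion with $\kappa=c_1a/(2C_2C_3)$.
\end{proof}

\subsection{The Number of Atoms}

For a family of atoms $\cA$, let $\cA^*=\{sb+s':\ b\in\cA,\ s>0,\ s'\in\R\}$.

\begin{theorem}\label{th:gen}
Let $n\ge2$ and $R>0$. There is $\eps_1>0$ such that for $0<\eps\le\eps_1$ the following statements hold:
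\begin{itemize}
\item[(i)] Every family of atoms with $E(\cA)<\eps$ has at least $\exp(c\eps^{-(n-1)/2})$ members.
\item[(ii)] Every family of atoms with $E(\cA)<\eps$ satisfies $\Pdim(\cA^*)\ge c\eps^{-(n-1)/2}/\log(1/\eps)$.
\item[(iii)] Some family of at most $\exp(C\eps^{-n/2})$ atoms satisfies $E(\cA)<\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a$ and $\kappa$ be the constants of Proposition~\ref{pr:key}. Take $\eps_1\le a^6$, and define $r\le a$ by $\eps=a^2r^4$. Then $m\ge c\eps^{-(n-1)/2}$ by \eqref{eq:m}. For a fixed ${\bf t}\in[-1,1]^m$, Hoeffding's inequality shows that $\sigma\cdot{\bf t}\ge\kappa m$ holds for at most the fraction $e^{-\kappa^2m/2}$ of all $\sigma\in\{-1,1\}^m$. By Proposition~\ref{pr:key}, there are thus at least $e^{\kappa^2m/2}$ atoms, which proves (i).

To prove (ii), assume that $k=\Pdim(\cA^*)$ is finite. For $b\in\cA$ with $\ell(b)>0$, put $\bar b=(b-b(o))/\ell(b)\in\cA^*$. By Lemma~\ref{le:ell}, $|\bar b|\le C$ on $\cK$. Let $\|\cdot\|_1$ be the $L^1$ norm for the uniform probability measure on $\bigcup_jQ_j$. By \eqref{eq:cont},
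\[
\frac1m\sum_{j=1}^m|{\bf t}_j(b)-{\bf t}_j(b')|\le Cr^{-4}\|\bar b-\bar b'\|_1 .
\]
The right side is at most $\kappa/2$ when $\|\bar b-\bar b'\|_1\le c_2\eps$, for a small constant $c_2$. By Lemma~\ref{le:pdim}(i), the functions $\bar b$ contain a $c_2\eps$-net with at most $e(k+1)(C/\eps)^k$ elements. By Proposition~\ref{pr:key}, for every $\sigma$ some element $\bar b$ of this net satisfies $\sigma\cdot{\bf t}(b)\ge\kappa m/2$. Hoeffding's inequality now gives
\[
e(k+1)(C/\eps)^k\ge e^{\kappa^2m/8},
\]
and (ii) follows for small $\eps_1$.

For (iii), use the Klein coordinates $z$, in which $\cB$ is a Euclidean ball. By Lemma~\ref{le:std}(iii), there is $C$ such that the functions $f+C|z|^2$, with $f\in\cF$ and $f(o)=0$, are convex on this ball in the Euclidean sense. They are also uniformly bounded and uniformly Lipschitz. Lemma~\ref{le:bron} then gives an $\eps/2$-net of $\{f\in\cF:f(o)=0\}$ with at most $\exp(C\eps^{-n/2})$ elements. We take this net as $\cA$.
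\end{proof}

\begin{corollary}\label{cor:def}
Let $n\ge2$ and $R>0$. Assume that every member of a family of atoms $\cA$ has the form $u(\cdot,\theta)$, where $u$ is a fixed function definable in $(\R,+,\cdot,<,\exp)$ and $\theta$ is a finite-dimensional parameter. Then some $1$-Lipschitz convex function on $\Hn$ is not a uniform limit on $\cB$ of members of $\cG(\cA)$.
\end{corollary}

\begin{proof}
Lemma~\ref{le:pdim}(ii), applied to $su(q,\theta)+s'$, shows that $\Pdim(\cA^*)$ is finite. Hence $E(\cA)>0$ by Theorem~\ref{th:gen}(ii).
\end{proof}

\begin{example}
Finite unions of definable families are definable. So Corollary~\ref{cor:def} applies to the union of the following families: the convex quadratic functions of \cite{FNZ1,FNZ2}, the convex polynomials of degree at most a fixed $\nu$, the Busemann functions, and the powers with exponent at least $1$ of the distances from points, totally geodesic subspaces and half-spaces. It continues to apply after adding finitely many convex functions given by exp-log formulas, together with their compositions with all isometries.
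\end{example}

\section{Final Remarks}\label{sec:fr}

The results above limit two possible improvements of \cite{FNZ1}. Replacing the quadratic functions by any other space of dimension $k$ leaves an error of order at least $k^{-1/n}$. Moreover, the tangent functions in the first order characterization cannot be replaced by convex minorants from any family covered by Corollary~\ref{cor:def}. Both statements hold on balls of arbitrarily small radius and hence, by rescaling, for every constant negative curvature. They fail in zero curvature. This gives one precise form to the remark in \cite{FNZ1} that convex functions become more plentiful in negative curvature. We have made no comparison with the sphere, and we have not tracked how the constants depend on $R$.

Two questions remain open. The first is the exact exponent in Theorem~\ref{th:gen}, which we have only placed between $(n-1)/2$ and $n/2$. The second concerns operations outside the definition of $\cG(\cA)$, such as partial minimization over auxiliary points of $\Hn$. Our proofs do not cover them.

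\begin{thebibliography}{99}

\bibitem{Bony} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.

\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{Bronshtein} E. M. Bronshtein, $\eps$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{Candes} E. J. Cand\`es, Harmonic analysis of neural networks, \emph{Appl. Comput. Harmon. Anal.} 6 (1999), 197--218.

\bibitem{CDW} A. Cheng, V. Dixit and M. Weber, Disciplined geodesically convex programming, arXiv:2407.05261.

\bibitem{CB} C. Criscitiello and N. Boumal, Curvature and complexity: Better lower bounds for geodesically convex optimization, arXiv:2306.02959.

\bibitem{CK} C. Criscitiello and J. Kim, Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms, preprint, 2025.

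\bibitem{CNW} C. Criscitiello, H. Nieuwboer and M. Walter, Negative curvature obstructs the existence of good barriers for interior-point methods, arXiv:2604.07319.

\bibitem{FNZ1} O. P. Ferreira, S. Z. N\'emeth and J. Zhu, Convexity of sets and quadratic functions on the hyperbolic space, \emph{J. Optim. Theory Appl.} (2022), doi:10.1007/s10957-022-02073-4; arXiv:2110.06514.

\bibitem{FNZ2} O. P. Ferreira, S. Z. N\'emeth and J. Zhu, Convexity of non-homogeneous quadratic functions on the hyperbolic space, \emph{J. Optim. Theory Appl.} 199 (2023), 1085--1105.

\bibitem{GBY} M. Grant, S. Boyd and Y. Ye, Disciplined convex programming, in \emph{Global Optimization: From Theory to Implementation}, Springer, 2006, 155--210.

\bibitem{Haussler} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995), 217--232.

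\bibitem{Hormander} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.

\bibitem{Kellogg} O. D. Kellogg, On bounded polynomials in several variables, \emph{Math. Z.} 27 (1928), 55--64.

\bibitem{KLLN} A. Krist\'aly, C. Li, G. L\'opez-Acedo and A. Nicolae, What do `convexities' imply on Hadamard manifolds?, \emph{J. Optim. Theory Appl.} 170 (2016), 1068--1074.

\bibitem{Laskowski} M. C. Laskowski, Vapnik--Chervonenkis classes of definable sets, \emph{J. London Math. Soc.} 45 (1992), 377--384.

\bibitem{LP} A. Lytchak and A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189.

\bibitem{MR} V. Maiorov and J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, \emph{Constr. Approx.} 15 (1999), 291--300.

\bibitem{Shvedov} A. S. Shvedov, Coconvex approximation of functions of several variables by polynomials, \emph{Mat. Sb.} 115 (1981), 577--589.

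\bibitem{SX} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024), 481--537.

\bibitem{Wilkie} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
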